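# Liquid Time-constant Recurrent Neural Networks with the Fewest Chemical Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many chemical synapses a liquid time-constant (LTC) network needs in order to approximate a given dynamical system. Neurons and gap junctions are unlimited, and the network is initialized affinely. We give an exact formula for every system. For an analytic system, the answer is the rank $r$ of its nonlinear part: the Lorenz equations need exactly two synapses to reach arbitrary accuracy. If trajectories of duration $T$ may be reproduced with lag $\theta$, the answer is exactly $\lceil rT/(T+\theta)\rceil$. With $k<n$ synapses, the optimal worst-case error over $n$-dimensional systems of speed at most one is of order $(1-k/n)T$. When potentials and time-constants must stay in fixed ranges, $n$ synapses suffice for every smooth system, and a single trajectory can require all $n$, however the network is initialized.

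## 1 Introduction

Continuous-time recurrent neural networks (RNNs) approximate every $C^1$ dynamical system over a finite horizon (Funahashi and Nakamura 1993). Hasani et al. (2018; 2021) stated the corresponding theorem for LTC networks and bounded their time-constants and potentials. Their 2018 model has two kinds of connection: gap junctions, which are linear and symmetric, and chemical synapses, which are its only nonlinear elements. Their construction uses a number of chemical synapses that is unbounded as the error tends to zero. The benefits of such synapses have since been studied empirically (Lemmel and Grosu 2023; Farsang and Grosu 2026). We ask how many are necessary.

The closest earlier constructions use time-multiplexing. A single nonlinear node with delay loops can emulate a large network, given external modulation and a separate readout (Appeltant et al. 2011; Stelzer et al. 2021). We borrow this idea, but our networks are autonomous and produce their outputs in real time. Recent fixed-size approximation theorems count neurons and concern static functions (Abadie, Hutter, and Bölcskei 2026; Cheng, Wang, and Wang 2026). We know of no earlier lower bound on chemical synapses that allows unlimited neurons. Parameter counting cannot give one, because gap junctions supply arbitrarily many parameters.

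In this paper, we define an invariant of a flow, which we call its load (Sec. 2). We prove that it determines the least number of chemical synapses, and we find the order of the error when there are too few (Sec. 3). We then treat networks with bounded time-constants and states (Sec. 4).

## 2 Liquid Time-constant RNNs with $k$ Chemical Synapses

We use the circuit model of Hasani et al. (2018, Eqs. 1–3). Synapse $l\in\{1,\dots,k\}$ runs from neuron $\mathrm{pre}(l)$ to neuron $\mathrm{post}(l)$, and

$$C_i\dot v_i=g_i(L_i-v_i)+\sum_j\hat w_{ij}(v_j-v_i)+\sum_{\mathrm{post}(l)=i}w_l\,\sigma\big(\gamma_l(v_{\mathrm{pre}(l)}+\mu_l)\big)(E_l-v_i).\tag{1}$$

Here $\sigma(y)=1/(1+e^{-y})$, the parameters $C_i,g_i,w_l,\gamma_l$ are positive, and $\hat w_{ij}=\hat w_{ji}\ge0$. The output $u$ consists of the potentials of $n$ designated neurons. Any neuron, including an output, may have gap junctions. The time-constant of neuron $i$ lies between

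$$\tau_i^-=\frac{C_i}{g_i+\sum_j\hat w_{ij}+\sum_{\mathrm{post}(l)=i}w_l}\qquad\text{and}\qquad\tau_i^+=\frac{C_i}{g_i+\sum_j\hat w_{ij}}.$$

Write Eq. 1 as $\dot v=Mv+c+WI(t)$. The vector $I(t)\in\mathbb R^k$ lists the synaptic currents divided by the postsynaptic capacitances, and the columns of $W$ are coordinate vectors. If $\Pi$ selects the outputs, then

$$u=f+H*I,\qquad H(t)=\Pi e^{Mt}W,\qquad f(t)=\Pi\Big(e^{Mt}v(0)+\int_0^te^{Ms}c\,ds\Big),\tag{2}$$

where $*$ is convolution on $[0,\infty)$.

*Targets –* Let $D\subset\mathbb R^n$ be nonempty and compact, and let $T>0$. A *target* is a continuous map $X:[0,T]\times D\to\mathbb R^n$ with $X(0,\xi)=\xi$. The main example is the flow of a $C^1$ system $\dot x=F(x)$ whose trajectories from $D$ exist up to time $T$. We write $\tilde D$ for the set that these trajectories sweep out.

Networks are initialized *affinely*: $v(0)$ is an affine function of $\xi$, as in the proof of Hasani et al. Some restriction is needed, since otherwise the whole trajectory can be stored in the initial state. The *error* of a network is $\max_{t,\xi}|u(t,\xi)-X(t,\xi)|$, in the Euclidean norm. Let $\kappa(X)$ be the least $k$ such that networks with at most $k$ chemical synapses achieve arbitrarily small error.

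*Onset –* For $f\in L^1(0,\infty)$, let $\operatorname{ons}f$ be the least point of its essential support, with $\operatorname{ons}0=\infty$. The convolution theorem of Titchmarsh (1926) states that

$$\operatorname{ons}(f*g)=\operatorname{ons}f+\operatorname{ons}g.\tag{3}$$

Determinants of matrices over $L^1(0,\infty)$ are taken with convolution as the product. They are continuous in the $L^1$ norm.

*Load –* A *relation* $\lambda$ is a finite list of points $\xi_j\in D$ and real weights $\lambda_j$ with $\sum\lambda_j=0$ and $\sum\lambda_j\xi_j=0$. Put $X_\lambda(t)=\sum_j\lambda_jX(t,\xi_j)$ on $[0,T]$, and $X_\lambda=0$ afterwards.

Let $\Delta_m$ be the infimum of the onsets of all $m\times m$ minors of matrices whose columns have the form $X_\lambda$. Set $\Delta_0=0$. The *load* of $X$ is

$$\Lambda(X)=\max_{0\le m\le n}\,(mT-\Delta_m)\in[0,nT].$$

## 3 The load determines the number of chemical synapses

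In this section, we show that one synapse running for time $T$ carries a load of exactly $T$.

**Theorem 1.** *For every target,*

$$\kappa(X)=\lceil\Lambda(X)/T\rceil.$$

*This number is attained by networks whose neurons all have the same capacitance and leak conductance, with all $\tau_i^\pm$ arbitrarily close to any prescribed $\tau>0$.*

The proof rests on four lemmas. Lemmas 1 and 2 are a continuous-time counterpart of the closure order on Smith normal forms over power series (Docampo 2013, Theorem B), and use the convolution quotients of Mikusiński (1959). Lemma 3 combines the Fourier argument of Barron (1993) with chattering controls (Warga 1972). Lemma 4 makes gap junctions act in one direction.

**Lemma 1.** *Let $U$ be an $m\times m$ matrix over $L^1(0,\infty)$. Suppose that $U=H*J$ on $[0,T]$, with $H$ and $J$ integrable and of sizes $m\times k$ and $k\times m$. Then $\operatorname{ons}\det U\ge(m-k)T$. The same holds for $L^1$ limits of such matrices.*

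*Proof.* Cut $H$ and $J$ off at $T$ and write $U=H*J+R$, so that $R$ vanishes on $[0,T]$. Expand $\det U$ multilinearly in its columns. A term with more than $k$ columns from $H*J$ is zero, because these are combinations of the $k$ columns of $H$. Every other term has at least $m-k$ columns from $R$, and so vanishes before time $(m-k)T$. Vanishing on an interval is preserved under $L^1$ limits. ∎

**Lemma 2.** *Let $G$ be a continuous $n\times q$ matrix on $[0,T]$ with $G(0)=0$, extended by zero. Suppose that, for every $m$, its $m\times m$ minors have onset at least $(m-k)T$. Then $G$ is a uniform limit on $[0,T]$ of products $H*J$, where $H$ is $n\times k$ and integrable, and $J$ is $k\times q$, smooth on $\mathbb R$, and zero for $t\le0$.*

*Proof.* Assume $G\ne0$. Let $\mathcal A$ be the closure in $L^1[0,T]$ of the products $H*J$ with integrable factors of these sizes. It is closed under convolution with integrable scalar functions.

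*Diagonalization.* By Eq. 3, the ring $L^1(0,\infty)$ has no zero divisors, and onset extends to a valuation on its field of fractions. This field contains the delay $S_d$ by any $d\ge0$, with $S_0=1$ and $\operatorname{ons}S_d=d$.

Apply Gaussian elimination to $G$ over this field, always choosing a pivot of least onset. This gives $G=\sum_iP_i\pi_iQ_i$, where the $\pi_i$ are the pivots, and the columns $P_i$ and rows $Q_i$ have entries of nonnegative onset. The numbers $d_i=\operatorname{ons}\pi_i$ are nonnegative and nondecreasing. Each product $\pi_1\cdots\pi_m$ is a minor of $G$ up to sign. Taking $m$ to be the number of $d_i$ below $T$, the hypothesis gives

$$\sum_i\max(T-d_i,0)\le kT.\tag{4}$$

Absorb $\pi_i/S_{d_i}$ into $Q_i$. A fraction of nonnegative onset can be written with a denominator of onset zero, by shifting its numerator and denominator to the left. Clearing denominators therefore gives

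$$g*G=P\operatorname{diag}(S_{d_i})\,Q,\tag{5}$$

with $P$, $Q$ and the scalar $g$ integrable, and $\operatorname{ons}g=0$.

*Redistributing the delays.* We claim that the right side of Eq. 5 lies in $\mathcal A$ for all integrable $P,Q$ and all $d_i\ge0$ satisfying Eq. 4. We use induction on the number of $d_i$ in $(0,T)$. If there is at most one, Eq. 4 shows that at most $k$ of the $d_i$ are below $T$. The other terms vanish on $[0,T]$, so the claim holds.

Otherwise take two delays $a,b\in(0,T)$, and put $c=\max(0,a+b-T)\le\min(a,b)$. For $\eta\neq0$,

$$\begin{pmatrix}S_a&\eta S_c\\0&S_b\end{pmatrix}=\begin{pmatrix}1&0\\\eta^{-1}S_{b-c}&1\end{pmatrix}\begin{pmatrix}S_c&0\\0&S_{a+b-c}\end{pmatrix}\begin{pmatrix}S_{a-c}&\eta\\-\eta^{-1}&0\end{pmatrix}.$$

Insert this block in place of $\operatorname{diag}(S_a,S_b)$. Absorb the outer factors into $P$ and $Q$, which remain integrable. The two new delays lie in $[0,T]$ and have sum $a+b$, so Eq. 4 is preserved. At least one of them is $0$ or $T$. By induction the perturbed product lies in $\mathcal A$, and letting $\eta\to0$ proves the claim.

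*Removing $g$.* The functions $h*g$ with $h\in L^1$ are dense in $L^1[0,T]$. Indeed, suppose that $\psi\in L^\infty[0,T]$ annihilates them, and put $\check\psi(t)=\psi(T-t)$. Then $(h*g*\check\psi)(T)=0$ for all $h$, so $g*\check\psi=0$ on $[0,T]$. Eq. 3 gives $\psi=0$.

It follows that $\beta*G\in\mathcal A$ for every smooth probability density $\beta$ supported in $(0,T)$. Hence $\beta*\beta*G$ is a uniform limit of products $H*(J*\beta)$, which have the required form. As the support of $\beta$ shrinks to $0$, we have $\beta*\beta*G\to G$ uniformly on $[0,T]$, since $G$ is continuous and $G(0)=0$. ∎

An *affine signal* is a function $y(t,\xi)=a(t)\cdot\xi+b(t)$ with $a$ and $b$ continuous.

**Lemma 3.** *Let $p$ be a real $C^\infty$ function near $[0,T]\times D$, and let $w>0$. There is an $E>0$ with the following property. For every $\eta>0$, some affine signal $y$ makes the solution of*

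$$\dot z=-(z+wE/2)+w\,\sigma(y)(E-z),\qquad z(0)=p(0,\xi),\tag{6}$$

*satisfy $|z-p|<\eta$ on $[0,T]\times D$.*

*Proof.* Let $\mathcal C\subset C(D)$ be the closed convex hull of the functions $\sigma(a\cdot\xi+b)-\frac12$. It is symmetric about $0$. For $\psi\in C^1_c(\mathbb R)$,

$$\int\psi'(b)\big[\sigma(\gamma(s-b))-\tfrac12\big]\,db\longrightarrow\psi(s)$$

uniformly as $\gamma\to\infty$. Thus $\psi(a\cdot\xi)\in\|\psi'\|_1\,\mathcal C$. Taking $\psi$ to be a cosine times a cutoff gives $\cos(\omega\cdot\xi+b)\in c_D(1+|\omega|)\,\mathcal C$, with $c_D$ depending only on $D$. By Fourier inversion, a function $f\in C_c^\infty(\mathbb R^n)$ restricts to an element of $\mathcal C$ whenever $\int(1+|\omega|)|\hat f(\omega)|\,d\omega$ is small enough.

We may assume that $p\in C_c^\infty(\mathbb R^{1+n})$. For $E>\max|p|$, set

$$f=\frac{\partial_tp+(1+w/2)p}{w(E-p)}.$$

Then $p$ solves Eq. 6 with $\frac12+f$ in place of $\sigma(y)$. As $E\to\infty$, the function $f$ tends to zero with all its derivatives, and its support stays fixed. Fix $E$ so that $f(t,\cdot)\in\mathcal C$ for all $t$.

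Divide $[0,T]$ into short intervals. On each, approximate $f$ by one finite convex combination of functions $\sigma(a\cdot\xi+b)-\frac12$. Let $(a(t),b(t))$ visit the corresponding parameters for times proportional to their coefficients. Then make $a$ and $b$ continuous by changing them on a set of small measure. Since $f$ and $p$ are uniformly continuous, this makes

$$\rho(t,\xi)=w\int_0^t\big(\sigma(y)-\tfrac12-f\big)(E-p)\,ds$$

uniformly as small as we wish. Finally,

$$z-p=\rho-\int_0^t(1+w\sigma(y))(z-p)\,ds,$$

so Gronwall's inequality gives $|z-p|\le e^{(1+w)T}\max|\rho|$. ∎

A *cascade* is a system

$$\dot z_i=L_i-z_i+\sum_jc_{ij}z_j+(\text{chemical terms as in Eq. 1}),\qquad c_{ij}\ge0,$$

with affine initialization. We require that the *links* $j\to i$, the pairs with $c_{ij}>0$, form an acyclic graph, and that no link leaves an output.

**Lemma 4.** *The output of a cascade is a uniform limit of outputs of LTC networks with the same neurons and the same number of chemical synapses. These networks have $C_i=g_i=1$, and their gap-junction weights tend to zero.*

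*Proof.* Let $h_i$ be the length of the longest path of links starting at $i$. Outputs have $h_i=0$, and $h_j>h_i$ for each link $j\to i$. Replace that link by a gap junction of weight $c_{ij}\delta^{h_j-h_i}$.

For each neuron $i$, multiply by $\delta^{-h_i}$ its leak and initial potentials, the reversal potentials of its incoming synapses, and the offsets $\mu_l$ of its outgoing synapses. Multiply the slopes $\gamma_l$ of its outgoing synapses by $\delta^{h_i}$.

In the variables $z_i=\delta^{h_i}v_i$, the leak and chemical terms are those of the cascade. The junction replacing $j\to i$ contributes

$$c_{ij}\big(z_j-\delta^{h_j-h_i}z_i\big)\ \text{ to }\dot z_i,\qquad c_{ij}\big(\delta^{2(h_j-h_i)}z_i-\delta^{h_j-h_i}z_j\big)\ \text{ to }\dot z_j.$$

At $\delta=0$ this is the cascade. Continuous dependence on $\delta$ finishes the proof. ∎

One cascade will be used repeatedly. The chain $\dot y_0=-y_0$, $\dot y_j=-y_j+y_{j-1}$ has

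$$y_K(t)=e^{-t}\sum_{j=0}^Ky_{K-j}(0)\,\frac{t^j}{j!}.$$

By the Weierstrass theorem, its last neuron can approximate any affine signal. We call such a chain a *generator*.

### Proof of Theorem 1

*Part 1: the lower bound.* Consider a network with at most $k$ chemical synapses. In Eq. 2, the term $f$ is affine in $\xi$, and $H$ does not depend on $\xi$. Hence $u_\lambda=H*I_\lambda$ on $[0,T]$ for every relation $\lambda$. If such networks approximate $X$, Lemma 1 gives $\Delta_m\ge(m-k)T$ for all $m$. This says that $\Lambda(X)\le kT$.

*Part 2: reduction to $k$ signals.* Suppose that $\Lambda(X)\le kT$. Choose points $\xi_j\in D$ forming an affine basis of the affine hull of $D$, with barycentric coordinates $\alpha_j(\xi)$. Put

$$X^0(t,\xi)=\sum_j\alpha_j(\xi)X(t,\xi_j),\qquad Y=X-X^0.$$

The components of $X^0$ are affine signals, and each $Y(\cdot,\xi)$ has the form $X_\lambda$.

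Take a smooth partition of unity $\varphi=(\varphi_1,\dots,\varphi_q)$ on $D$, subordinate to small balls with centers $\zeta_1,\dots,\zeta_q\in D$. Then $Y$ is uniformly close to $G(t)\varphi(\xi)$, where $G$ has columns $Y(\cdot,\zeta_1),\dots,Y(\cdot,\zeta_q)$. Lemma 2 applies to $G$. It therefore suffices to approximate $X^0+(H*J)\varphi$, with $H$ and $J$ as in that lemma.

*Part 3: positivity.* Links have nonnegative weights, whereas $H$ may change sign. We remove the signs with a common multiplier, in the spirit of Poincaré (1883).

Let $Z$ be convolution with $e^{-t}$ on $C[0,T]$. The operator $Z^j$ has kernel $e^{-t}t^{j-1}/(j-1)!$ and norm at most $T^j/j!$. Products of $e^{-t}$ with polynomials having a positive constant term are dense in $L^1[0,T]$. Since $J$ is bounded on $[0,T]$, we may assume that each entry of $H$ acts as $h(Z)=h_1Z+\dots+h_dZ^d$, with $h_1>0$.

The power series $h(z)/(1-Rz)=\sum_{j\ge1}c_jz^j$ has coefficients

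$$c_j=R^{j-1}\sum_{s\le\min(j,d)}h_sR^{1-s}.$$

For one sufficiently large $R$, these are positive for all $j$ and for all entries of $H$. Moreover, $h(Z)=\sum_jc_jZ^j(1-RZ)$, with convergence in operator norm.

Put $p=\big((1-RZ)J\big)\varphi$. This is a smooth $\mathbb R^k$-valued function with $p(0,\xi)=0$. After truncating the series, it remains to approximate

$$X_i^0+\sum_{l=1}^k\sum_{j=1}^Kc_{ilj}\,Z^jp_l\qquad(i=1,\dots,n),\qquad c_{ilj}>0.\tag{7}$$

*Part 4: the network.* For each $l$, Lemma 3 and a generator give a neuron $z_l$ that approximates $p_l$ using one chemical synapse. The weight $w$ of this synapse can be arbitrarily small. Attach to $z_l$ a chain started at zero, whose neurons carry $Zz_l,\dots,Z^{K-1}z_l$.

Let output $i$ be the last neuron of a generator for $X_i^0$. Give it a further link of weight $c_{ilj}$ from the neuron carrying $Z^{j-1}z_l$, for each $l$ and $j$. This cascade has $k$ chemical synapses and approximates Eq. 7.

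Lemma 4 converts it to an LTC network with all $\tau_i^\pm$ close to $1$. For another value of $\tau$, rescale time, which leaves $\Lambda/T$ unchanged. ∎

### Consequences for dynamical systems

The *nonlinear rank* $r(K)$ of $F$ on a set $K$ is the least $r$ such that

$$F(x)=Ax+b+B\phi(x)\qquad(x\in K),$$

with $A,b,B$ constant, $B$ of size $n\times r$, and $\phi$ continuous. For $\theta\ge0$, the *lagged* target is $X^\theta(t,\xi)=X(\max(t-\theta,0),\xi)$, defined for $t\in[0,T+\theta]$.

**Corollary 1.** *Every target satisfies $\kappa(X^\theta)=\lceil\Lambda(X)/(T+\theta)\rceil$. If $X$ is the flow of a $C^1$ system, then $r(D)\,T\le\Lambda(X)\le r(\tilde D)\,T$. In particular, if $r(D)=r(\tilde D)=r$, then*

$$\kappa(X)=r,\qquad\kappa(X^\theta)=\Big\lceil\frac{rT}{T+\theta}\Big\rceil.$$

*The two ranks agree if $D$ is forward invariant. They also agree if $D$ has an interior point and $F$ is analytic on a connected domain.*

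*Proof.* A lag delays each $X_\lambda$ by $\theta$, so it adds $m\theta$ to $\Delta_m$. It also adds $\theta$ to the horizon. The load is therefore unchanged.

Variation of constants gives $X_\lambda=(e^{At}B)*(\phi\circ X)_\lambda$ on $[0,T]$. By Lemma 1, $\Lambda\le r(\tilde D)T$.

For the other inequality, note that $X_\lambda(t)=t\sum_j\lambda_jF(\xi_j)+o(t)$. Subtracting from $F$ its affine interpolant, as in Part 2, leaves a function on $D$ with values in the span of the vectors $\sum_j\lambda_jF(\xi_j)$. This span thus has dimension at least $m=r(D)$. If $m\ge1$, some $m\times m$ minor comes from a matrix $tU_0+o(t)$ with $U_0$ invertible. That minor equals

$$\det U_0\,\frac{t^{2m-1}}{(2m-1)!}+o(t^{2m-1}).$$

Hence $\Delta_m=0$ and $\Lambda\ge mT$.

If $D$ is forward invariant, then $\tilde D=D$. In the analytic case, if $F(x)-Ax-b$ lies in the range of $B$ on an open set, then it does so everywhere. ∎

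For example, let $D$ be a ball. The van der Pol and Rössler systems need exactly one chemical synapse, and the system $\dot x_i=-x_i^3$ needs exactly $n$. The Lorenz system needs exactly two, and one suffices for it if and only if the lag is at least $T$.

We next quantify the error when there are too few synapses.

**Theorem 2.** *Let $0\le k<n$ and $\theta=(1-k/n)T$. Let $\epsilon_k$ be the infimum of the errors of networks with at most $k$ chemical synapses.*

*(a) For every $C^1$ system with $|F|\le1$ on $\tilde D$, we have $\epsilon_k\le\theta$.*

*(b) There are a smooth system with $|F|\le1$ and a ball $D$, independent of $k$, for which $\epsilon_k\ge\theta/25$.*

*Proof.* (a) If $k=0$, use the constant target $\xi$, whose load is zero. Otherwise restrict the flow to $[0,T-\theta]$, where its load is at most $n(T-\theta)=kT$, and lag it by $\theta$. The resulting target lies within $\theta$ of $X$. By Corollary 1 it needs at most $k$ synapses.

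(b) Let $F(x)=\chi(|x|)\,x/|x|$, where $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[T,2T]$, and has compact support in $(0,3T)$. Let $D$ be the ball of radius $3T$ about $0$. Rescale time and space so that $\theta=1$, and hence $T\ge1$.

For a unit vector $\nu$, the weights $1,-\frac23,-\frac13$ at the points $T\nu,0,3T\nu$ form a relation with $X_\lambda(t)=t\nu$. A network with error $\epsilon$ therefore satisfies $|(H*I_\lambda)(t)-t\nu|\le2\epsilon$ on $[0,T]$.

In $L^2([0,T],e^{-2t}dt;\mathbb R^n)$, project $t\nu$ orthogonally onto the closure of $\{H*I:I\text{ continuous}\}$. The projection is linear in $\nu$, so it equals $U(t)\nu$ for an $n\times n$ matrix $U$, which we extend by zero. For every unit $\nu$,

$$\|U\nu\|\le\|t\nu\|\le\tfrac12,\qquad\|U\nu-t\nu\|\le\sqrt2\,\epsilon.$$

By Lemma 1, $\operatorname{ons}\det U\ge(n-k)T=n$. If $\hat U$ is the Laplace transform of $U$, it follows that $e^{nz}\det\hat U(z)$ is bounded and analytic for $\operatorname{Re}z\ge2$.

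On $\operatorname{Re}z=2$, the Cauchy–Schwarz inequality bounds the length of each column of $\hat U$ by $1/\sqrt8$. Hadamard's inequality and the maximum principle for bounded functions on a half-plane give $|\det\hat U(7)|\le(e^{-5}/\sqrt8)^n$. Hence some real unit vector $\nu$ has

$$|\hat U(7)\nu|\le e^{-5}/\sqrt8<0.0024.$$

On the other hand, Cauchy–Schwarz also gives

$$|\hat U(7)\nu|\ge\int_0^1te^{-7t}\,dt-\frac{\sqrt2\,\epsilon}{\sqrt{12}}>0.0202-\frac{\epsilon}{\sqrt6}.$$

Therefore $\epsilon>0.0178\sqrt6>1/25$. ∎

REMARKS. The lower bounds use only Eq. 2. They hold for any affinely initialized linear time-invariant system driven by $k$ scalar signals, however those signals are produced. In particular, they hold for continuous-time RNNs with $k$ nonlinear units and any number of linear units. The constructions give no useful bound on the number of neurons, and their potentials may grow as the error decreases. The next section shows that this growth can be unavoidable.

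## 4 Networks with bounded time-constants and states

In this section, we require the ranges in Lemmas 2 and 3 of Hasani et al. (2018) to be controlled independently of the accuracy. Call a family of networks *bounded* if there is a $\Gamma$ such that all leak, reversal and initial potentials lie in $[-\Gamma,\Gamma]$, and all $\tau_i^-\ge1/\Gamma$. The potentials then remain in $[-\Gamma,\Gamma]$, because the vector field in Eq. 1 never points out of this box. The slopes $\gamma_l$ and the number of neurons are unrestricted.

**Theorem 3.**

*(a) Every $C^\infty$ flow is approximated by a bounded family with $n$ chemical synapses, in which the outputs have no gap junctions and no outgoing synapses.*

*(b) A bounded family that approximates a $C^1$ flow needs a chemical synapse onto output $i$, at all sufficiently small errors, whenever $F_i$ is not affine on $D$.*

*(c) Some $C^\infty$ system on $\mathbb R^n$ has a single trajectory that no bounded family with fewer than $n$ chemical synapses approximates, whatever its initial states.*

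*Proof.* (a) Apply Lemma 3 with $p=X_i$ and $w=1$, and take $z$ as output $i$. Its leak and reversal potentials do not depend on the accuracy. Supply each signal $y$ by a generator and apply Lemma 4, which leaves the outputs' parameters unchanged. For small $\delta$, all $\tau_i^-\ge\frac12$.

The generators form a homogeneous linear network that receives no input. We may therefore multiply their initial potentials by a small factor, and divide the synaptic slopes by the same factor, without changing the outputs. The resulting family is bounded.

(b) In a bounded family, Eq. 1 gives

$$\|M\|_{\infty}\le2\Gamma,\qquad|c_i|\le\Gamma^2,\qquad|I_l|\le2\Gamma^2,\qquad|\dot v_i|\le2\Gamma^2.\tag{8}$$

Suppose that output $i$ receives no chemical synapse. Then $\dot u_i$ is a component of $Mv+c$, so $\dot u_i(0)$ is affine in $\xi$ and $|\ddot u_i|\le4\Gamma^3$. Every relation then satisfies $|(u_\lambda)_i(t)|\le2\Gamma^3t^2\sum_j|\lambda_j|$.

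If this occurs at arbitrarily small errors, the same bound holds for $(X_\lambda)_i$. Hence $\sum_j\lambda_jF_i(\xi_j)=0$ for every relation, so $F_i$ is affine on $D$.

(c) Let $\psi(t)=e^{-1/t}$ for $t>0$, and $\psi(t)=0$ otherwise. Choose $0<t_1<\dots<t_n<T$ and put $x_i(t)=t+\psi(t-t_i)$. The function $x_1$ is a diffeomorphism of $\mathbb R$. Thus $x$ is a trajectory of the smooth field $F(y)=\dot x\big(x_1^{-1}(y_1)\big)$.

Suppose that a bounded family with $k<n$ synapses approximates $x$. By Eq. 8, the functions $f$ and $H$ in Eq. 2 are entire and locally bounded, uniformly over the family. The currents are bounded in $L^\infty[0,T]$. Montel's theorem and weak-star compactness give, in the limit along a subsequence,

$$x=f+H*I\quad\text{on }[0,T],$$

with $f$ and $H$ real entire and $I$ bounded.

Real entire functions form a commutative ring under convolution. Their leading Taylor terms show that it has no zero divisors. Since $H$ has $n$ rows and $k<n$ columns, there is a nonzero row $\ell$ of real entire functions with $\ell*H=0$. Therefore

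$$\sum_i\ell_i*\psi(\cdot-t_i)=\sum_i\ell_i*(f_i-t)\quad\text{on }[0,T].$$

The right side is entire and the left side vanishes on $[0,t_1]$, so both vanish on $[0,T]$.

Let $i$ be the least index with $\ell_i\ne0$. Just after $t_i$, the left side equals $\ell_i*\psi(\cdot-t_i)$. This is nonzero, because $\psi>0$ on $(0,\infty)$ and $\ell_i$ has a strict constant sign just after $0$. This is a contradiction. ∎

For instance, the system $\dot x_i=\sin x_1$, $i=1,\dots,n$, has nonlinear rank one on a ball. By Corollary 1 it needs a single chemical synapse. By Theorem 3, a bounded family needs exactly $n$.

## 5 Conclusions

We found the least number of chemical synapses with which affinely initialized LTC networks approximate any given flow. The unbounded number in the universal approximation theorem can be replaced by $n$, and in general by nothing smaller. For an individual analytic system, it can be replaced by the nonlinear rank. Further savings require a lag, at a rate that we determined exactly. With bounded time-constants and states, the worst-case count over smooth systems is again $n$. We have not determined the count for each individual system in that setting.
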